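\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tlearn}{T_{\mathcal{A}}}
\newcommand{\teval}{T_{\mathcal{E}}}
\newcommand{\Med}{\operatorname{Med}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Real-Valued Sample Compression from Sauer's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hanneke, Kontorovich and
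Sadigurschi (2018) that a consistent real-valued learner can be efficiently turned
into a uniformly $\eps$-approximate sample compression scheme of bounded size.
One inequality, derived in a few lines from the binary Sauer lemma, is applied twice:
to the class, where it gives a weak learner, and to the dual class, where it sparsifies
the boosted ensemble. We need no covering numbers, disambiguation, uniform convergence
theorem or concentration inequality. The running time bound is preserved, and the size
improves to $O(d\,(d^*+\log(1/\eps)))$ examples, where $d$ and $d^*$ are the primal and
dual fat-shattering dimensions at scale $\eps/5$.
\end{abstract}

\section{Introduction}

A sample compression scheme discards all but a few training examples and recovers the
discarded labels from those it kept. \citet{LW86} showed that such schemes generalize,
and asked whether every VC class has one whose size does not grow with the sample.
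\citet{MY16} proved that it does. \citet{HKS18}, henceforth HKS, made the construction
efficient and carried it over to real-valued functions, recovering every label to
within $\eps$.

The HKS scheme trains weak hypotheses on small subsamples, boosts them, and keeps a few
members of the ensemble, chosen at random. Its analysis is much heavier than its
description. The first step rests on the $L_2$ entropy theorem of \citet{MV03}, and the
last on the $\ell_\infty$ entropy theorem of \citet{RV06}. The reason is that the
fat-shattering dimension constrains a function only where its values lie clearly above
or clearly below a threshold. In a double-sample argument, some points land in the gap
between the two, and Sauer's lemma does not count the resulting patterns.

\paragraph{Our contribution.}
We keep the architecture of the scheme and replace its analysis. There are two
observations.
\begin{itemize}
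\item[(a)] One can afford to demand that \emph{no} point land in the gap. If a function
is low on $n$ sample points and high on a set of mass $q$, then it is high on all of $s$
ghost points with probability $q^s$. On that event its pattern is binary, and Sauer's
lemma applies. Exchangeability gains a factor of $\binom{n+s}{s}$, which pays for $q^s$.
Taking $s$ much smaller than $n$ gives the weak learner.
\item[(b)] Sparsification is the same statement with $s$ much larger than $n$. If the
median of $k$ random hypotheses is too low at a point, then half of them are \emph{all}
too low there, although almost the whole ensemble is not. For $q$ near $1$, the bound
in (a) is small enough to survive a union bound over all $2^k$ subsets.
\end{itemize}
The complete proof is in Sections~\ref{sec:boost}--\ref{sec:compress}.

\section{Definitions and notation}
\label{sec:def}

Let $[k]=\{1,\ldots,k\}$. For $t>0$, a class $\F\subseteq\R^\X$ \emph{$t$-shatters} a
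finite set $U\subseteq\X$ if there is an $r:U\to\R$ such that, for every $V\subseteq U$,
some $f\in\F$ has $f\ge r+t$ on $V$ and $f\le r-t$ on $U\setminus V$.\footnote{This is
the standard definition \citep{ABCH97}. HKS phrase theirs in terms of a translated cube,
but use the form with inequalities in their proofs.}
The \emph{fat-shattering dimension} $d(t)$ is the largest size of such a set. The
\emph{dual class} $\F^*$ consists of the maps $f\mapsto f(x)$ on $\F$, one for each
$x\in\X$, and its dimension is written $d^*(t)$. For binary classes and $t\le1/2$, these
are the VC-dimension and the dual VC-dimension. Dimensions that appear in bounds are
assumed finite, and a dimension of $0$ is read as $1$.

A sample $S=((x_i,y_i))_{i\in[m]}$ is \emph{realizable} if $y_i=f^*(x_i)$ for some
$f^*\in\F$ and all $i$. A \emph{proper, consistent learner} $\calA$ maps each realizable
sample to a member of $\F$ that fits it exactly. As is implicit in HKS, rerunning
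$\calA$ on the same input gives the same output. On inputs of length $\ell$, training
takes time $\tlearn(\ell)$, and evaluating the output at one point takes time
$\teval(\ell)\ge1$.

A \emph{compression scheme} consists of a map $\kappa$, which sends $S$ to a list of
examples from $S$ and a bit string, and a map $\rho$, which turns these into a function
on $\X$. Its \emph{size} bounds the number of examples plus the number of bits. It is
\emph{uniformly $\eps$-approximate} if, for every realizable $S$, the function
$\hat h=\rho(\kappa(S))$ satisfies
\[
\max_{i\in[m]}|\hat h(x_i)-y_i|\le\eps .
\]
Our $\kappa$ is randomized, but this inequality holds for every output it produces.

We use one combinatorial fact, the lemma of \citet{Sauer72}: a family of subsets of
$[N]$ with VC-dimension at most $d$ has at most $\sum_{j\le d}\binom Nj$
members.\footnote{For completeness, here is the proof of \citet{Pajor85}. Every family
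shatters at least as many sets as it has members. This is clear for $N=0$. For $N>0$,
split the family in two according to membership of $N$, delete $N$, and apply induction.
A set $J$ shattered by either part is shattered by the family, and if both parts shatter
$J$, the family also shatters $J\cup\{N\}$.}
Running times count arithmetic operations and uniform random draws at unit cost. A
distribution on $[m]$ can then be sampled in time $O(1)$ per draw after $O(m)$
preprocessing, by the alias method \citep{Vose91}.

\section{Main results}

For classification, we recover Theorem~1 of HKS.

\begin{theorem}[Compression for classification]
\label{thm:class}
Let $\calC\subseteq\{0,1\}^\X$ have VC-dimension $d$ and dual VC-dimension $d^*$. Every
proper, consistent learner $\calA$ for $\calC$ yields an exact compression scheme of
size $O(dd^*\log(2dd^*))$. Compressing $m$ examples takes expected time
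\[
O\big(m\,\teval(cd)(d^*+\log m)+\tlearn(cd)\log m\big),
\]
where $c$ is a universal constant.
\end{theorem}

This is a special case of the main theorem.

\begin{theorem}[Compression for regression]
\label{thm:reg}
Let $\F\subseteq[0,1]^\X$ and $0<\eps\le1/2$. There are integers
\[
\tilde m=O\big(d(\eps/5)\big),\qquad k=O\big(d^*(\eps/5)+\log(1/\eps)\big)
\]
such that every proper, consistent learner $\calA$ for $\F$ yields a uniformly
$\eps$-approximate compression scheme of size $k\tilde m$. If the retained list must be
a subsequence of the sample, the size is $O(k\tilde m\log(k\tilde m))$. In either case,
compressing $m$ examples takes expected time
\[
O\big(m\,\teval(\tilde m)(k+\log m)+\tlearn(\tilde m)\log m\big).
\]
All implied constants are universal.
\end{theorem}

Theorem~2 of HKS asserts size $O(k\tilde m\log(k\tilde m))$ and the same running time,
with the larger parameters
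\[
\tilde m=O\big(d(c\eps)\log(1/\eps)\big),\qquad
k=O\big(d^*(c\eps)\log(d^*(c\eps)/\eps)\big)
\]
and an unspecified constant $c$. It therefore follows from Theorem~\ref{thm:reg}, with
$c=1/5$.\footnote{We follow the numbering of their May 2018 preprint. The sparsification
result there (Theorem~10) has a squared logarithm in $k$; we meet the stronger bound
stated in their Theorem~2.}
For $\eps>1/2$, the constant function $1/2$ already approximates every label. We have
not optimized our numerical constants, which are large.

The scheme is built from weak hypotheses of the following kind.

\begin{definition}
A function $f$ is \emph{$(\eta,\beta)$-accurate} for a distribution $\mu$ and a target
$f^*$ if $\mu(|f-f^*|>\eta)\le\beta$.
\end{definition}

This is the notion of \citet{Simon97} and \citet{Kegl03}, which HKS call
$(\eta,\frac12-\beta)$-weak.

\begin{theorem}[Weak learner]
\label{thm:weak}
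Let $f^*\in\F\subseteq\R^\X$, $t>0$, $\tau\ge0$ and $\beta,\delta\in(0,1)$. Draw
\[
n\ge\frac{15}{\beta}\left\lceil d(t)\ln\frac{15}{\beta}+\ln\frac2\delta\right\rceil
\]
independent points from a distribution $\mu$. With probability at least $1-\delta$,
every $f\in\F$ that is within $\tau$ of $f^*$ at all of these points is
$(\tau+2t,\beta)$-accurate.
\end{theorem}

For general $\mu$ we assume, as HKS do, that the events involved are measurable. The
compression theorems use only finitely supported distributions and need no such
assumption.

\section{Related work}

The plan of sampling an ensemble and controlling the result through the dual class is
due to \citet{MY16}. Its combination with boosting and medians is due to HKS, who build
on \citet{Kegl03}; see \citet{AHKS24} for an agnostic extension. Our booster is the
familiar weight-doubling rule \citep{Clarkson95}, a form of boosting with a fixed step
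\citep{SF12}. A fixed step is also used by \citet{ZYW26}, who compress for average loss
and take their weak learner from HKS.

The closest alternative proof we know of is that of \citet[Lemma~5]{AMMSW26}. They adapt
the Moran--Yehudayoff argument using a uniform convergence theorem at the optimal scale,
and obtain a size bound with an extra factor polynomial in $1/\eps$. Their uniform
convergence theorem comes from $\ell_\infty$ covers, which in turn come from the
disambiguation theorem of \citet{AHHM21} for partial concept classes. Sharp rates have
since been obtained by chaining, for real-valued classes by \citet{AHMW26} and for
partial classes by \citet{Zou26}. Such tools could stand in for the entropy theorems in
HKS, but one would still have to construct a cover or a disambiguation and then apply
symmetrization and concentration. In our proof, Lemma~\ref{lem:key} replaces that whole
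chain. For binary classes, \citet{Cai26} recently achieved size $O(d^2\log^2d)$. The
reductions of \citet{AHR24} transfer binary schemes to regression in terms of the
pseudo-dimension, which may be infinite under the hypotheses of Theorem~\ref{thm:reg}.

Lemma~\ref{lem:key} is a variant of the double-sample argument \citep{VC71,HW87}.
Samples of unequal size appear in \citet{KPW92}. The event that one function is low on a
first group of points and high on all of a second is the one used by
\citet{Talagrand87} to study Glivenko--Cantelli classes. Treating values in the gap as
undefined follows \citet{Long01}, and generalization from approximate interpolation was
studied by \citet{AB00}. Closest to observation~(a) is the $\eps$-net theorem for
partial classes of \citet{BCT25}. As described by \citet{AHMW26}, it gives
Theorem~\ref{thm:weak} at constant confidence, up to constant factors. We claim no
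priority for that step or its proof. What we add is that a net inequality also suffices
for sparsification, where the earlier compression proofs invoke uniform convergence or
covering numbers.

\section{Boosting by Doubling Weights}
\label{sec:boost}

Fix a realizable sample $S$ of length $m\ge2$, with target $f^*$. Say that $h$
\emph{misses} $i$ if $|h(x_i)-y_i|>\eta$.

\begin{algorithm}[ht]
\caption{\texttt{Double}$(S,\tilde m,\eta,\beta)$}
\begin{algorithmic}[1]
\State $w_i\gets1$ for all $i\in[m]$, and $T\gets\lceil\ln(m)/\beta\rceil$
\For{$j=1,\ldots,T$}
  \Repeat
    \State draw a block $B_j$ of $\tilde m$ iid examples from $S$, with probabilities
           proportional to $w$
    \State $h_j\gets\calA(B_j)$
  \Until{the indices missed by $h_j$ carry at most a $\beta$ fraction of the weight}
  \State double $w_i$ for every $i$ missed by $h_j$
\EndFor
\State \Return $h_1,\ldots,h_T$ and $B_1,\ldots,B_T$
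\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:boost}
Each $i\in[m]$ is missed by at most $3\beta T$ of the returned hypotheses.
\end{lemma}

\begin{proof}
Each round multiplies the total weight by at most $1+\beta$. An index missed $u$ times
ends with weight $2^u$, so
$2^u\le m(1+\beta)^T\le e^{2\beta T}\le2^{3\beta T}$.
\end{proof}

\section{The Sample Complexity of Weak Learning}
\label{sec:weak}

The next lemma bounds the chance that some function is low on an entire sample despite
often being high. It is the only place where the definition of shattering does any work.

\begin{lemma}
\label{lem:key}
Let $\calG\subseteq\R^\Z$ have $t$-fat-shattering dimension at most $d$. Fix
$r:\Z\to\R$ and $q\in(0,1]$, and draw $Z_1,\ldots,Z_n$ independently from a distribution
$\mu$ on $\Z$. Let $p$ be the probability that some $g\in\calG$ satisfies
\[
g(Z_j)\le r(Z_j)\ \text{ for all }j\in[n]
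\qquad\text{and}\qquad
\mu(g\ge r+2t)\ge q .
\]
Then for every integer $s\ge1$ and either choice of $a\in\{n,s\}$,
\[
p\le q^{-s}\,e^{a}\left(\frac{a}{n+s}\right)^{a-d}.
\]
\end{lemma}

\begin{proof}
Put $N=n+s$ and draw further independent points $Z_{n+1},\ldots,Z_N$ from $\mu$. Call
$I\subseteq[N]$ \emph{separated} if some $g\in\calG$ has
\[
g(Z_j)\ge r(Z_j)+2t\ \text{ for all }j\in I,
\qquad
g(Z_j)\le r(Z_j)\ \text{ for all }j\in[N]\setminus I .
\]
If the family of separated sets shatters $J\subseteq[N]$, then the points $Z_j$,
$j\in J$, are distinct and are $t$-shattered by $\calG$ with thresholds $r+t$. By
Sauer's lemma, there are never more than $\sum_{j\le d}\binom Nj$ separated sets.

On the other hand, $\{n+1,\ldots,N\}$ is separated with probability at least $pq^s$.
Indeed, condition on $Z_1,\ldots,Z_n$ for which a function $g$ as in the statement
exists, and fix one. The new points all fall in $\{g\ge r+2t\}$ with probability at
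least $q^s$. By exchangeability, all sets of size $s$ are equally likely to be
separated. Counting them in expectation gives
\[
p\,q^s\binom Ns\le\sum_{j\le d}\binom Nj .
\]
To finish, set $\lambda=a/N\le1$ and use $\binom Ns=\binom Na\ge\lambda^{-a}$ and
$\sum_{j\le d}\binom Nj\le\lambda^{-d}(1+\lambda)^N\le\lambda^{-d}e^a$.
\end{proof}

Our first application has few ghost points.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $d=d(t)$, $q=\beta/2$ and $a=s=\lceil d\ln(15/\beta)+\ln(2/\delta)\rceil$. If $f$ is
not $(\tau+2t,\beta)$-accurate, then $f-f^*$ or $f^*-f$ exceeds $\tau+2t$ on a set of
mass at least $q$. So if the conclusion fails, the event of Lemma~\ref{lem:key} occurs
either for $\calG=\F$ and $r=f^*+\tau$, or for $\calG=-\F$ and $r=-f^*+\tau$. Both
classes have dimension at most $d$. Since $s\ge d$ and $s/(n+s)\le\beta/15\le q/e^2$,
each of the two events has probability at most
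\[
q^{-s}e^s(q/e^2)^{s-d}=e^{-s}(e^2/q)^d\le e^{-s}(15/\beta)^d\le\delta/2 .\qedhere
\]
\end{proof}

\section{From the Ensemble to a Compression Scheme}
\label{sec:compress}

The ensemble returned by \texttt{Double} has order $\log m$ members. We now remove the
dependence on $m$, first for real-valued functions and then, as a special case, for
classifiers.

\subsection{Real-Valued Functions}

Our second application of Lemma~\ref{lem:key} has many ghost points. Write $\Med$ for
the median of an odd number of values.

\begin{theorem}[Sparsification]
\label{thm:sparse}
Let $\F\subseteq[0,1]^\X$ and $t\in(0,1)$, and put
\[
D=\max\{d^*(t),\lceil\log_2(2/t)\rceil\},\qquad k=4D-1 .
\]
Let $(x_i,y_i)\in\X\times[0,1]$ for $i\in[m]$, and let $\nu$ be a finitely supported
distribution on $\F$ such that $\nu(h:|h(x_i)-y_i|>2t)\le1/2000$ for every $i$. If
$g_1,\ldots,g_k$ are drawn independently from $\nu$, then with probability at least
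$1/2$,
\begin{equation}
\label{eq:median}
\max_{i\in[m]}\big|\Med(g_1(x_i),\ldots,g_k(x_i))-y_i\big|\le5t .
\end{equation}
\end{theorem}

\begin{proof}
Let $q=1-1/2000$. For a set $I\subseteq[k]$ of size $2D$ and an integer multiple $r$ of
$t$ lying in $(0,1)$, let $E_{I,r}$ be the event that some $x\in\X$ satisfies
\[
g_j(x)\le r\ \text{ for all }j\in I
\qquad\text{and}\qquad
\nu(h:h(x)\ge r+2t)\ge q .
\]
This is the event of Lemma~\ref{lem:key} for the class $\F^*$, the constant threshold
$r$ and the sample $(g_j)_{j\in I}$. Apply the lemma with $d=D$, $a=n=2D$ and
$s=1000D$. Bernoulli's inequality gives $q^{1000}\ge1/2$, so
\[
\mathbb{P}(E_{I,r})\le2^D\,e^{2D}\,500^{-D}\le32^{-D}.
\]
There are at most $2^k/t=16^D/(2t)$ pairs $(I,r)$. The probability that any $E_{I,r}$
occurs is therefore at most $2^{-D}/(2t)\le1/4$.

Suppose that the median at some $x_i$ is below $y_i-5t$. Then $g_j(x_i)<y_i-5t$ for all
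$j$ in some set $I$ of size $2D$. Let $r$ be the integer multiple of $t$ in
$[y_i-5t,\,y_i-4t)$. For $j\in I$ we have $0\le g_j(x_i)<r<1$, while
$h(x_i)\ge y_i-2t>r+2t$ with probability at least $q$ over $h\sim\nu$. Thus $E_{I,r}$
occurs.

Hence the probability that the median is below $y_i-5t$ for some $i$ is at most $1/4$.
Replacing each $f\in\F$ by $1-f$ and each $y_i$ by $1-y_i$ preserves the hypotheses, so
the same bound holds for the median exceeding $y_i+5t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Set $t=\eps/5$, $\beta=1/6000$ and $\tilde m=1.2\cdot10^6\,d(t)$. This sample size meets
the requirement of Theorem~\ref{thm:weak} with $\delta=1/2$. Take $k$ from
Theorem~\ref{thm:sparse}. If $m<\tilde m$, keep all of $S$ and reconstruct by running
$\calA$; the decoder recognizes this case by the length of the list. Assume from now on
that $m\ge\tilde m$.

\emph{The scheme.}
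Run \texttt{Double}$(S,\tilde m,2t,\beta)$. Draw $J_1,\ldots,J_k$ independently and
uniformly from $[T]$, and repeat this draw until the hypotheses $g_\ell=h_{J_\ell}$
satisfy \eqref{eq:median}. Output the concatenation of $B_{J_1},\ldots,B_{J_k}$. The
decoder cuts this list into blocks of length $\tilde m$, runs $\calA$ on each, and
returns the pointwise median. By \eqref{eq:median}, the result is within $5t=\eps$ of
every label.

\emph{Size.}
The list has $k\tilde m$ entries, and no bits are needed. If a subsequence of $S$ is
required, keep the examples that occur in the list, and describe each entry of the list
by its position among them. This takes $k\tilde m\lceil\log_2(k\tilde m)\rceil$ bits. An
empty bit string then signals the case $m<\tilde m$.

\emph{Time.}
By Theorem~\ref{thm:weak} with $\tau=0$, each attempt in the inner loop of
\texttt{Double} succeeds with probability at least $1/2$, whatever the current weights.
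So there are at most $2T=O(\log m)$ attempts in expectation. Each costs $O(m)$ for
sampling, $\tlearn(\tilde m)$ for training, and $O(m\,\teval(\tilde m))$ for testing and
reweighting.

By Lemma~\ref{lem:boost}, each index is missed by at most a $3\beta=1/2000$ fraction of
$h_1,\ldots,h_T$. Theorem~\ref{thm:sparse} therefore applies to the law $\nu$ of
$h_{J_1}$, and the tuple $(J_1,\ldots,J_k)$ is drawn at most twice in expectation.
Testing \eqref{eq:median} costs $O(mk\,\teval(\tilde m))$: for each $i$, count the
predictions above $y_i+5t$ and those below $y_i-5t$. Finally, writing either form of the
output takes $O(m+k\tilde m)=O(mk)$ operations. These costs sum to the claimed bound.
\end{proof}

The same proof covers a proper learner that fits its input only to within $\tau$, a
variant noted by HKS. Run \texttt{Double} with $\eta=\tau+2t$, and move the interval from
which $r$ is chosen down by $\tau$. The reconstruction error is then at most
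$\eps+\tau$.

\subsection{Binary Classification}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Use the scheme above with $\F=\calC$ and $\eps=1/4$. Then $\tilde m=cd$ for a universal
constant $c$, and $k=O(d^*)$, which gives the stated size and running time. The
reconstructed function is a member of $\calC$ or the median of an odd number of members,
so it is binary. Being within $1/4$ of every label, it agrees with all of them.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Aiyer et~al.(2026)]{AMMSW26}
S.~Aiyer, Y.~Mansour, S.~Moran, H.~Shao, and T.~Waknine.
Scale-sensitive shattering: Learnability and evaluability at optimal scale.
arXiv:2605.13684, 2026.

\bibitem[Alon et~al.(1997)]{ABCH97}
N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler.
Scale-sensitive dimensions, uniform convergence, and learnability.
\emph{J. ACM}, 44, 1997.

\bibitem[Alon et~al.(2021)]{AHHM21}
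N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes.
arXiv:2107.08444, 2021.

\bibitem[Alon et~al.(2026)]{AHMW26}
N.~Alon, S.~Hanneke, S.~Moran, and T.~Waknine.
Uniform convergence at optimal rate and scale.
arXiv:2610.24336, 2026.

\bibitem[Anthony and Bartlett(2000)]{AB00}
M.~Anthony and P.~L. Bartlett.
Function learning from interpolation.
\emph{Combin. Probab. Comput.}, 9, 2000.

\bibitem[Attias et~al.(2024a)]{AHKS24}
I.~Attias, S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi.
Agnostic sample compression schemes for regression.
In \emph{ICML}, 2024. arXiv:1810.01864.

\bibitem[Attias et~al.(2024b)]{AHR24}
I.~Attias, S.~Hanneke, and A.~Ramaswami.
Sample compression scheme reductions.
arXiv:2410.13012, 2024.

\bibitem[Bourneuf et~al.(2025)]{BCT25}
R.~Bourneuf, P.~Charbit, and S.~Thomass\'e.
A dense neighborhood lemma: Applications of partial concept classes to domination and
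chromatic number. Preprint, 2025.

\bibitem[Cai et~al.(2026)]{Cai26}
Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang, and
M.~K. Warmuth.
Near-quadratic sample compression for all VC classes.
arXiv:2611.25011, 2026.

\bibitem[Clarkson(1995)]{Clarkson95}
K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small.
\emph{J. ACM}, 42, 1995.

\bibitem[Hanneke et~al.(2018)]{HKS18}
S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi.
Sample compression for real-valued learners.
arXiv:1805.08254, 2018. Conference version in \emph{ALT}, 2019.

\bibitem[Haussler and Welzl(1987)]{HW87}
D.~Haussler and E.~Welzl.
$\eps$-nets and simplex range queries.
\emph{Discrete Comput. Geom.}, 2, 1987.

\bibitem[K\'egl(2003)]{Kegl03}
B.~K\'egl.
Robust regression by boosting the median.
In \emph{COLT}, 2003.

\bibitem[Koml\'os et~al.(1992)]{KPW92}
J.~Koml\'os, J.~Pach, and G.~Woeginger.
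Almost tight bounds for $\eps$-nets.
\emph{Discrete Comput. Geom.}, 7, 1992.

\bibitem[Littlestone and Warmuth(1986)]{LW86}
N.~Littlestone and M.~K. Warmuth.
Relating data compression and learnability.
Manuscript, 1986.

\bibitem[Long(2001)]{Long01}
P.~M. Long.
On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses.
In \emph{COLT}, 2001.

\bibitem[Mendelson and Vershynin(2003)]{MV03}
S.~Mendelson and R.~Vershynin.
Entropy and the combinatorial dimension.
\emph{Invent. Math.}, 152, 2003.

\bibitem[Moran and Yehudayoff(2016)]{MY16}
S.~Moran and A.~Yehudayoff.
Sample compression schemes for VC classes.
\emph{J. ACM}, 63, 2016.

\bibitem[Pajor(1985)]{Pajor85}
A.~Pajor.
\emph{Sous-espaces $\ell_1^n$ des espaces de Banach}.
Hermann, 1985.

\bibitem[Rudelson and Vershynin(2006)]{RV06}
M.~Rudelson and R.~Vershynin.
Combinatorics of random processes and sections of convex bodies.
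\emph{Ann. of Math.}, 164, 2006.

\bibitem[Sauer(1972)]{Sauer72}
N.~Sauer.
On the density of families of sets.
\emph{J. Combin. Theory Ser. A}, 13, 1972.

\bibitem[Schapire and Freund(2012)]{SF12}
R.~E. Schapire and Y.~Freund.
\emph{Boosting: Foundations and Algorithms}.
MIT Press, 2012.

\bibitem[Simon(1997)]{Simon97}
H.~U. Simon.
Bounds on the number of examples needed for learning functions.
\emph{SIAM J. Comput.}, 26, 1997.

\bibitem[Talagrand(1987)]{Talagrand87}
M.~Talagrand.
The Glivenko--Cantelli problem.
\emph{Ann. Probab.}, 15, 1987.

\bibitem[Vapnik and Chervonenkis(1971)]{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory Probab. Appl.}, 16, 1971.

\bibitem[Vose(1991)]{Vose91}
M.~D. Vose.
A linear algorithm for generating random numbers with a given distribution.
\emph{IEEE Trans. Softw. Eng.}, 17, 1991.

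\bibitem[Zhang et~al.(2026)]{ZYW26}
G.~Zhang, Z.~Yang, and X.~Wang.
An agnostic sample compression scheme for squared loss of near-linear size in the
fat-shattering dimension.
arXiv:2609.29696, 2026.

\bibitem[Zou(2026)]{Zou26}
L.-Y. Zou.
The optimal sample complexity of agnostic PAC learning for partial concept classes.
arXiv:2611.27946, 2026.

\end{thebibliography}

\end{document}
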